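# Synthesizing Datalog Programs in Polynomial Time Takes $\sqrt{mN}$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Datalog synthesizer selects rules from $m$ candidates so as to agree with labels on some of the $N$ possible output tuples. With unlimited computation, $O(m)$ labels are enough to find an accurate program. With all $N$ labels, selection is easy. In between, it is NP-hard, and existing systems rely on search or on numerical relaxation.

In this paper, we determine how many labels a polynomial-time synthesizer needs. The answer is the geometric mean of the two extremes. We give an algorithm which handles arbitrary recursion, asks for $O(\sqrt{mN})$ labels, and returns a program that is wrong on $O(\sqrt{mN})$ tuples. Assuming one-way functions, we prove that no polynomial-time learner with polynomially fewer labels beats random guessing by a constant margin. This holds whether it returns a program, a weighted program, or any other predictor.

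We also show that interaction is essential: a learner with $r$ rounds needs about $N/r$ labels. Finally, selecting rules remains NP-hard when all labels are given and a random $N^{-1+\gamma}$ fraction is erased or flipped, for any fixed $\gamma>0$.

## 1 Introduction

Si, Raghothaman, Heo and Naik [2019] cast the synthesis of Datalog programs as *rule selection*. A user supplies a database, a set of candidate rules, and labels on some output tuples. The synthesizer looks for a subset of the rules that agrees with the labels. They prove this problem NP-hard, and attack it with Difflog, a continuous relaxation of Datalog.

Their formulation leaves the number of labels to the user, and the difficulty of the problem depends on this number. If all $N$ possible output tuples are labelled, it is enough to discard each rule that derives a negative tuple from positive ones. On the other hand, $m$ candidate rules give only $2^m$ programs, so $O(m)$ random labels already pin down an accurate one. In applications, $N$ can be far larger than $m$. The purpose of a sophisticated synthesizer is thus to run quickly with few labels.

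We ask how far any synthesizer can go in this direction. We let it choose which tuples are labelled, as interactive systems do [Si et al., 2018], and require polynomial time. The answer is $\sqrt{mN}$, up to a factor $N^{\gamma}$ for arbitrarily small $\gamma>0$.

The upper bound combines a random sample with the provenance that a Datalog evaluator already records. The lower bound is our main result. Its difficulty is that the learner may inspect *every* intermediate conclusion of the target program, and could succeed by reading them all. We construct a database on which the informative conclusions lie along a hidden tree of pseudorandom paths. Random probing rarely finds these paths, and following them is slow. Table 1 summarizes the results.

| Setting | Linear rules | Arbitrary rules |
|---|---|---|
| Unlimited time | $O(m)$ | $O(m)$ |
| Chosen labels | $O(m\log N)$ [Shapiro, 1983] | $\sqrt{mN}$, tight (Theorems 2, 3) |
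| Random labels, any predictor | $\tilde O(m^{1/2}N^{5/6})$ (Theorem 5) | more than $N^{1-\gamma}$ (Theorem 3) |
| Random labels, subset of the rules | more than $N-N^{\gamma}$ (Theorem 4) | more than $N-N^{\gamma}$ (Theorem 4) |

*Table 1: Labels needed for small constant error. The last three rows concern polynomial-time learners. Theorem 3 assumes one-way functions, and Theorem 4 assumes NP ≠ RP.*

**Contributions.** We prove the following:

1. An upper bound of $O(\sqrt{mN})$ labels for polynomial-time rule selection with unrestricted recursion.
2. A matching lower bound against all efficient predictors, together with a trade-off between labels and rounds of interaction.
3. NP-hardness of rule selection under random erasures or noise of vanishing rate, even for linear rules.
4. An algorithm which predicts the output of linear programs from sublinearly many random labels, by leaving the space of rule subsets.

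## 2 Related Work

**Synthesis as rule selection.** ALPS [Si et al., 2018] asks the user about tuples on which candidate programs disagree. Difflog [Si et al., 2019] optimizes rule weights. Later systems use provenance with a SAT solver [Raghothaman et al., 2020], or SMT and answer set solvers [Bembenek et al., 2023]. None has a polynomial bound on its running time. Tiwari et al. [2026] study the sample complexity of learning from clause templates, and give an efficient learner for linear templates over ground atoms. In our setting, one rule controls many ground clauses.

**Learning and debugging logic programs.** Horn theories can be learned from queries about examples that the learner constructs [Angluin et al., 1992; Khardon, 1999]. Our learner only asks about one given database. Cohen [1995] proves cryptographic hardness for recursive programs in the PAC model, where the distribution may avoid intermediate conclusions. The closest algorithmic work is that of Shapiro [1983], who locates a faulty clause by asking about tuples in a proof. His bounds depend on the depth of the proof tree or on the logarithm of its size. For nonlinear programs, both can be $\Theta(N)$. Our algorithm combines his backtracing with the sample-then-descend method of Aldous [1983].

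**Trading data for computation.** Cryptography yields concept classes for which efficient learners need extra examples [Decatur et al., 1999; Servedio, 2000]. Work on chain-of-thought learning contrasts seeing all intermediate steps with seeing none [Joshi et al., 2025; Doron-Arad et al., 2026]. To our knowledge, the number of intermediate conclusions that an efficient rule learner must see was not previously known.

**Techniques.** Hidden random paths are the standard tool in lower bounds for local search [Aldous, 1983; Aaronson, 2006]. There, the goal is to hide one local minimum in an oracle. We must hide most of the output of a short program on a public database. We also use the tree of seeds of Goldreich et al. [1986], the saturation technique of Eiter and Gottlob [1995], and secret sharing against probes [Ishai et al., 2003]. Theorem 5 uses farthest minimum cuts [Marx, 2006] and learning by greedy covering [Haussler, 1988].

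## 3 The Interactive Synthesis Problem

### 3.1 Overview of Datalog

Fix a finite domain and a set $I$ of input tuples. Let $T$ be the set of all tuples of the output relations over this domain, and let $N=|T|$. Instantiating the variables of a rule, so that its input literals belong to $I$, gives a *ground clause*. It has a conclusion in $T$, and we call its remaining body tuples its *antecedents*. For a set of rules $S$, the output $S(I)$ is the least subset of $T$ closed under their ground clauses.

For example, consider the candidates

$$
\begin{aligned}
r_1&:\ \mathsf{path}(x,y)\leftarrow \mathsf{edge}(x,y).\\
r_2&:\ \mathsf{path}(x,z)\leftarrow \mathsf{path}(x,y),\mathsf{path}(y,z).\\
r_3&:\ \mathsf{path}(x,y)\leftarrow \mathsf{path}(y,x).
\end{aligned}
$$

A negative label on a tuple with a long derivation shows that some rule is wrong, but not which one. A positive label on $\mathsf{path}(a,b)$ together with a negative label on $\mathsf{path}(b,a)$ refutes $r_3$.

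We assume a constant bound on the number of literals and variables in a rule, so that evaluation takes polynomial time. Let $b\ge1$ bound the number of output literals in a body. The rules are *linear* if $b=1$.

### 3.2 Rule Selection with Label Queries

**Problem 1 (Interactive Rule Selection).** A learner receives $I$ and a set $R$ of $m$ candidate rules. There is an unknown target $R^*\subseteq R$. A tuple of $T$ is *positive* if it lies in $R^*(I)$, and *negative* otherwise. In each *round*, the learner names a batch of tuples and receives their labels. It finally returns a set $H\subseteq T$, whose *error* is $|H\mathbin{\triangle}R^*(I)|$.

A *synthesizer* is a learner that returns some $S\subseteq R$, with $H=S(I)$. Polynomial time refers to $N+m+|I|$. The set $T$ includes the tuples of auxiliary or invented predicates. Our algorithms need these to be available for labelling, and our lower bounds hold even when they are.

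A program with error above $\varepsilon N$ agrees with $q$ uniformly random labels with probability at most $e^{-\varepsilon q}$. By a union bound, exhaustive search therefore succeeds with $O(m/\varepsilon)$ labels [Blumer et al., 1987].

## 4 Synthesis by Sampling and Tracing

Algorithm 1 starts from all the candidate rules, and removes a rule only after refuting it. It also accepts sets $O_+$ and $O_-$ of tuples already known to be positive and negative. These may be empty.

> **Algorithm 1.** $\mathrm{Synthesize}(I,R,O_+,O_-,p)$, where $0<p\le1$.
>
> 1. Put each tuple of $T$ in a sample $Q$ independently with probability $p$, and ask for the labels of $Q$. Let $Z$ consist of $O_-$ and the negative tuples of $Q$. Set $S:=R$.
> 2. Evaluate $S(I)$ deterministically, one tuple at a time. Record the order of derivation, and the clause that first derived each tuple.
> 3. If $S(I)\cap Z=\emptyset$, return $S$. Otherwise let $t$ be the earliest tuple of $S(I)\cap Z$.
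> 4. Consider the recorded clause of $t$. If none of its antecedents is known to be negative, ask for their unknown labels. Then:
>    - (a) if some antecedent is known to be negative, replace $t$ by the first such antecedent and repeat step 4;
>    - (b) otherwise, delete the rule of this clause from $S$ and go to step 2.

The sample brings each trace close to a faulty clause. One sample serves all the traces, although the order of derivation changes after every deletion. We prove the following in Appendix A.

**Theorem 2.** *Algorithm 1 runs in polynomial time, and returns a set $S$ with $R^*\subseteq S\subseteq R$ that agrees with $O_+$ and $O_-$. In expectation, it uses at most $pN+bm/p$ labels and $1+m/p$ rounds, and has error at most $m/p$. For $p=\min(1,\sqrt{bm/N})$, the expected number of labels is at most $2\sqrt{bmN}$ and the expected error is at most $\sqrt{mN}$.*

So the NP-hard problem of fitting $O_+$ and $O_-$ becomes tractable with $O(\sqrt{mN})$ further labels. If $O_+\cup O_-$ consists of $O(m/\varepsilon)$ draws from any distribution on $T$, the union bound above also gives error rate at most $\varepsilon$ under that distribution, with high probability.

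For linear rules, the derivation of $t$ is a path, and Shapiro's binary search can replace step 4. Taking $p=\min(1,m/(\varepsilon N))$ then gives expected error at most $\varepsilon N$ from $O(m/\varepsilon+m\log N)$ labels. We next show that one nonlinear rule rules out any such improvement.

## 5 A Matching Lower Bound

### 5.1 Labels and Rounds

Throughout, one-way functions are assumed secure against polynomial-size circuits.

**Theorem 3.** *Assume that one-way functions exist. Fix rational constants $0<\mu<1$, $0\le\rho\le1$ and $\gamma>0$. There is a polynomial-time samplable distribution on instances $(I,R,R^*)$, for each large $N$, with $m=\Theta(N^\mu)$ and $|I|=O(N)$, that has the following property. Every randomized polynomial-time learner that uses at most $N^\rho$ rounds and at most*

$$N^{-\gamma}\cdot\max\{N^{(1+\mu)/2},\,N^{1-\rho}\}$$

*labels has expected error at least $(1/2-o(1))N$. The instances have one output relation, which is unary. They have one recursive candidate rule, and $b=2$.*

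Setting $\rho=1$ removes the restriction on rounds, and shows that Theorem 2 is optimal up to the factor $N^\gamma$. Setting $\rho=0$ covers every learner whose labels are fixed in advance, including labels at random positions. Such a learner needs $N^{1-\gamma}$ labels, although exhaustive search needs only $O(N^\mu)$.

In between, $r$ rounds require $N^{1-\gamma}/r$ labels. For $m\le r\le\sqrt{mN}$, Theorem 2 with $p=m/r$ achieves $O(mN/r)$ labels in $O(r)$ rounds. The trade-off is therefore tight up to a factor $mN^\gamma$. Markov's inequality converts the expected budgets of Theorem 2 into fixed ones.

The assumption cannot be dropped. Consider the map from the coins of the sampler and $O(m)$ random tuples to $I$, $R$ and the labelled tuples. Any preimage provides a consistent program, which is accurate with high probability. The conclusion of Theorem 3, for small $\gamma$, thus makes this map weakly one-way, and so implies that one-way functions exist [Yao, 1982].

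### 5.2 Hiding a Computation in a Database

We outline the construction here, and give the proof in Appendix B.

The database describes a network with many parallel lanes. A secret seed travels down one lane, and repeatedly generates the next seed and the next lane. Tuples in all other lanes are positive, and say nothing about the seed. At the top of the network, a key encoded by the target rules releases the first seed. Recursion conceals this step, by making all the intermediate conclusions positive in every unused lane.

A single path would not suffice, because the learner could read its last seed. We therefore let the path branch into a binary tree, with a pseudorandom bit at each leaf. A branch with $2^j$ leaves below it has $2^j$ lanes and length about $2^j$. Finding it by random probes costs about $2^j$ labels. So does reaching it from below. At every scale, the learner thus pays a constant number of labels for each bit that it learns.

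A tree with $2^h$ leaves occupies about $4^h$ tuples. The candidate rules can encode keys for about $m$ independent trees. This gives $N\approx m4^h$ tuples and $m2^h\approx\sqrt{mN}$ unpredictable bits.

## 6 Random and Noisy Labels

Tolerance of labelling errors is one motivation that Si et al. give for relaxation. With exact and complete labels, rule selection is easy. The next theorem, proved in Appendix C, shows that this does not survive even a vanishing rate of random corruption.

**Theorem 4.** *Fix $0<\gamma<1$ and an efficiently computable rate $\eta(N)$ with $N^{\gamma-1}\le\eta\le1/2$ for large $N$. Suppose that a synthesizer receives all $N$ labels, each erased independently with probability $\eta$, and asks no queries. Unless NP = RP, no randomized polynomial-time synthesizer achieves error below $0.49N$ with probability at least $1/2$ on every instance with linear rules. The same holds if labels are flipped instead of erased.*

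Theorem 4 applies to any method that ends by extracting a subset of the rules. For linear rules and missing labels, this last step is the obstacle, as we show in Appendix D.

**Theorem 5.** *Fix $\varepsilon>0$. For linear rules, there is a polynomial-time learner that uses the labels of $\tilde O(m^{1/2}N^{5/6})$ uniformly random tuples, and has error at most $\varepsilon N$ with probability at least $0.9$.*

Here $\tilde O$ hides factors polynomial in $\log(mN)$. We do not claim that the exponent $5/6$ is optimal. By Theorem 3, however, no bound of the form $\mathrm{poly}(m)\,N^{c}$ with $c<1$ holds for nonlinear rules.

## 7 Conclusion

We showed that polynomial-time Datalog synthesis needs $\sqrt{mN}$ labels, up to lower-order factors and assuming one-way functions. Sampling and provenance attain this bound, and no relaxation or other representation improves on it in the worst case. For linear programs with random labels, leaving the space of rule subsets provably helps. The best exponent in that setting remains open, as does the exact dependence on $m$ when rounds are limited.

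## A Proof of Theorem 2

**Correctness.** The current tuple $t$ is always negative. A deleted rule therefore has a clause with positive antecedents and a negative conclusion, and is not in $R^*$. Hence $R^*\subseteq S$ throughout, and $S(I)$ contains every positive tuple. Step 3 ensures agreement with $O_-$. Each trace moves to strictly earlier tuples and ends in a deletion, so the running time is polynomial.

**Cost.** Give each tuple a coin that shows heads if the tuple is in $Q$. Fix the coins of the positive tuples, and reveal the others only as follows. At each execution of step 3, scan the negative tuples of $S(I)$ in order of derivation. Reveal each coin not yet seen, and stop at the first tuple of $Z$. Let $X$ be the set of tuples scanned during the whole run.

Every negative antecedent met in step 4 precedes the tuple at which the scan stopped. It has thus been scanned, and lies in $X\setminus Q$. It follows that the course of steps 2–4 depends only on coins already fixed or revealed. Each new coin shows heads with probability $p$ given the past, so

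$$\mathbb E|X\cap Q|=p\,\mathbb E|X|.$$

Heads ends a scan and leads to a deletion, so $|X\cap Q|\le m$. Therefore

$$\mathbb E|X\setminus Q|=(1-p)\,\mathbb E|X|\le m/p-m.$$

The final scan passes every negative tuple of $S(I)$, so the error is at most $|X\setminus Q|$. Each round of step 4 either leads directly to a deletion, or labels a tuple of $X\setminus Q$ for the first time. The expected number of these rounds is at most $m/p$, and each asks for at most $b$ labels. Step 1 adds one round and $pN$ expected labels.

The last claim follows by substitution if $bm\le N$. Otherwise $p=1$, the algorithm asks for $N\le\sqrt{bmN}$ labels, and its error is zero. ∎

## B Proof of Theorem 3

One-way functions imply a pseudorandom function $F_s:\{0,1\}^\kappa\to\{0,1\}$ with key $s\in\{0,1\}^\kappa$ [Goldreich et al., 1986; Håstad et al., 1999]. It is computable in polynomial time. For uniform $s$, polynomial-size oracle circuits distinguish $F_s$ from a random function with only negligible advantage. We pad shorter arguments to $\kappa$ bits.

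The construction has parameters $\kappa,g,h$ and $r=\lfloor N^\rho\rfloor$. We choose the first three in Section B.3, with $\kappa=N^{\Omega(1)}$ and $h\le\log_2N$. We write $\mathrm{negl}$ for $N^{-\omega(1)}$. Since security holds against circuits, these bounds are uniform over the choices of nodes below.

### B.1 The instance

**Rules.** The domain has $N$ constants, and the output relation is $P$. The candidates are

$$
P(x)\leftarrow\mathsf{gate}(x,y,z),P(y),P(z)
\qquad\text{and}\qquad
P(x)\leftarrow\mathsf{key}_{i,a,\beta}(x),
$$

for $i\in[g]$, $a\in[\kappa]$ and $\beta\in\{0,1\}$. Thus $m=2\kappa g+1$. Choose independent uniform keys $K_1,\dots,K_g\in\{0,1\}^\kappa$. The target consists of the recursive rule and the rules with $\beta=K_i[a]$.

**Circuits.** We call the tuples $P(x)$ *wires*. The fact $\mathsf{gate}(x,y,z)$ makes $x$ the AND of $y$ and $z$. The two facts $\mathsf{gate}(x,y,y)$ and $\mathsf{gate}(x,z,z)$ make it their OR.

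We simulate general circuits by the usual dual-rail encoding. A bit with value $\beta$ is a pair of wires, of which only wire $\beta$ is *on*. Negation swaps the pair, and conjunction maps $(x_0,x_1),(y_0,y_1)$ to $(x_0\vee y_0,\,x_1\wedge y_1)$. We use no constant gates, so if all input wires are off, then all wires are off.

By exchanging AND with OR, we may let "on" mean either positive or negative. **Except inside the locks defined below, "on" means negative.**

**Trees.** Take a complete binary tree of height $h$. Replace each vertex of height $j$ by a downward path of $\min(2^j,r)+1$ nodes, called a *chain*. The tops of its two child chains become the children of its bottom node. Call the highest node the *root*. Add a *source* $o$ as the parent of the root, and count it in the highest chain. Write $j(v)$ for the height of the chain containing $v$.

We use $g$ independent copies of this tree, with $n=g2^h$ leaves in total. We describe copy $i$, and write $K=K_i$.

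The source has a uniform *address* $x_o\in\{0,1\}^h$. Every other node $v$ has a *packet*

$$\pi_v=(x_v,s_v)\in\{0,1\}^{j(v)}\times\{0,1\}^\kappa,$$

consisting of an address and a seed. The packet of the root is uniform. If $v$ is child number $c$ of a node $u\ne o$, then bit $k$ of $\pi_v$ is $F_{s_u}(c,k)$.

Each node $v$ has a *block* $B_v$ of wires, which is partitioned into *cells*.

**The source block.** $B_o$ has a cell for each $y\in\{0,1\}^h$. This cell is *occupied* if $y=x_o$. It contains a *lock* $(y,k)$ for each wire $k$ of the dual-rail encoding of the root packet. Let $d_{y,k}=1$ if $y=x_o$ and wire $k$ is on in that encoding. Let $d_{y,k}=0$ otherwise, and set

$$z_{y,k}=F_K(y,k)\oplus d_{y,k}.$$

The lock is a dual-rail circuit, with "on" meaning positive, that computes $F_K(y,k)$ from $K$. It has its own $2\kappa$ input wires, and the constant of input $(a,\beta)$ is placed in $\mathsf{key}_{i,a,\beta}$. Let $\omega_{y,k}$ be the output wire that represents the value $z_{y,k}$. For every wire $x$ of the lock, add the fact $\mathsf{gate}(x,\omega_{y,k},\omega_{y,k})$.

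If $d_{y,k}=0$, then $\omega_{y,k}$ is derived, and so is the whole lock. If $d_{y,k}=1$, then the ordinary evaluation of the circuit does not derive $\omega_{y,k}$. That evaluation is closed under the added clauses, so $\omega_{y,k}$ is negative.

Now read the wires $\omega_{y,k}$ with "on" meaning negative. They carry the root packet if $y=x_o$, and are all off otherwise.

**The other blocks.** Let $v$ have parent $u$, and let $j=j(v)$. The block $B_v$ has cells $(v,a,y)$ for $0\le a\le j$ and $y\in\{0,1\}^j$. Such a cell is *occupied* if

$$y=x_v[1..a]\;x_u[a+1..j].$$

Each cell has a register of wires for one packet. Cells are connected as follows.

- If $v$ is the root, register $(v,0,y)$ copies the wires $\omega_{y,k}$.
- Each last-layer cell $(v,j,y)$ contains a circuit that computes the packets of the children of $v$ from its register.
- If $v$ is not the root, register $(v,0,y)$ is the wirewise OR of the outputs for $v$ of the cells $(u,j(u),y')$ such that $y$ is a prefix of $y'$. There are one or two such cells.
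- For $a\ge1$, consider the two strings $y'$ that agree with $y$ outside position $a$. Wire $k$ of register $(v,a,y)$ is on if, in one of the registers $(v,a-1,y')$, both wire $k$ and the wire stating "bit $a$ of the address equals $y[a]$" are on.

By induction, occupied cells hold $\pi_v$, and all wires in the other cells of $B_v$ are off.

The block of a leaf $\lambda$ has a single cell, which is always occupied. We add $A$ *answer* wires to this cell. Each copies the wire stating $s_\lambda[1]=0$, and so is positive exactly when $s_\lambda[1]=1$. Any remaining constants are unused, and their tuples are negative.

The following properties are immediate from the construction.

**Lemma 6.**

1. *The database is efficiently computable from the strings $z$ of the $g$ trees. The partition of wires into blocks and cells is fixed.*
2. *Every tuple in an unoccupied cell is positive.*
3. *For $v\ne o$, the labels in $B_v$ are efficiently computable from $\pi_v$ and the address of the parent of $v$.*
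4. *Whether a given cell of $B_v$ is occupied depends only on the addresses of $v$ and of its parent, if any. If these are independent and uniform, the probability is $2^{-j(v)}$.*

For a node $w$, consider the path from its source to $w$. Let $\xi_w$ consist of the string $z$ of this tree, the addresses of the nodes on the path, and the packets of their children off the path.

**Lemma 7.** *Polynomial-size circuits distinguish $\xi_w$ from a uniform string with only negligible advantage.*

*Proof.* Replace $F_K$ by a random function. Then $z$ is uniform and independent of $x_o$ and the root packet. Next, go down the path from the root to $w$, replacing each $F_{s_v}$ by an independent random function. At each step, the key being replaced is uniform, is absent from $\xi_w$, and is used only as the key of that function. So each of the polynomially many steps changes the acceptance probability negligibly. At the end, $\xi_w$ is uniform. ∎

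### B.2 Predicting one leaf

Fix a learner with at most $q$ queries and $r$ rounds. We enforce these bounds and its time bound even when it receives false answers. Fix $0<\delta<1$ and a leaf $\lambda$.

Call the chains on the path from the source to $\lambda$ *main*, and their siblings *side* chains. A query to $B_v$ has *cost* $2^{-j(v)}$ if $v$ lies in a main or side chain. All other queries have cost zero.

We define a *modified run* of the learner, on the same instance and with the same coins. Initially, the blocks of the main and side chains are *closed*, and all other blocks are *open*. Each batch is processed as follows.

1. If the batch would raise the total cost above $\delta$, discard it and abort.
2. In each side chain that the batch queries, open the lowest closed block.
3. Answer "positive" to the queries in closed blocks, and answer all others truthfully.

Main blocks are never opened. A side chain of height $j$ has at most $\min(r,\delta2^j)$ of its blocks opened, so its top block is never opened either.

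A *hit* is an answered query to an occupied cell of a closed block. By Lemma 6(2), every false answer is a hit.

**Lemma 8.** *In the modified run:*

1. *the probability of a hit is at most $\delta+\mathrm{negl}$;*
2. *the probability of finishing and correctly classifying a uniformly chosen answer wire of $\lambda$ is at most $1/2+\mathrm{negl}$.*

*Proof.* (1) Fix a node $w$ in a main or side chain. Let $L_w$ be the list of queries answered in $B_w$ while it is closed, and let $h_w$ be the number of hits among them. We claim that

$$\mathbb E[h_w]\le2^{-j(w)}\,\mathbb E|L_w|+\mathrm{negl}.\tag{1}$$

If $w$ is the bottom of a side chain, then $L_w$ is empty. Assume otherwise.

Call a node *near* if it is $w$, an ancestor of $w$, a child of $w$, or the sibling of $w$. Let $\xi_w^-$ be $\xi_w$ without the addresses of $w$ and its parent. Consider a node $v$ of this tree that is not near. It is equal to, or descends from, a node whose packet is in $\xi_w^-$. The address of its parent is either in $\xi_w^-$ or computable from that packet. By Lemma 6(3), the labels of $B_v$ are efficiently computable from $\xi_w^-$.

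Next, $L_w$ can be generated without a truthful answer from any near block. There are two cases.

- If $w$ is main, each near node is main or is the top of a side chain. These blocks are never opened.
- If $w$ is in a side chain, it has one child $w'$, in the same chain. No near block is opened before $B_{w'}$. In any round after the one that opens $B_{w'}$, a query to $B_w$ finds it open by step 3. So $L_w$ is complete once the batch that opens $B_{w'}$ has been announced. We need not answer that batch.

Thus $L_w$ is efficiently computable from $\xi_w^-$, the coins of the learner, and the other trees. The last two are independent of $\xi_w$ and can be sampled. By Lemma 6(4), the statistic

$$D=h_w-2^{-j(w)}|L_w|\in[-q,q]$$

is then efficiently computable from $\xi_w$.

If $\xi_w$ is replaced by a uniform string, the omitted addresses are uniform and independent of $L_w$. In that case $\mathbb E D=0$, again by Lemma 6(4). Apply Lemma 7 to the test that accepts with probability $(D+q)/2q$. This proves (1).

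Now sum (1) over $w$. The sum of $2^{-j(w)}|L_w|$ is at most the total cost, which never exceeds $\delta$. The expected number of hits is therefore at most $\delta+\mathrm{negl}$.

(2) Let $u$ be the parent of $\lambda$. Then $\xi_u$ contains $\pi_\lambda$ and the packets of the tops of all side chains. Every block of this tree that is ever open lies strictly below one of these tops. So the whole modified run can be generated from $\xi_u$ without reading $\pi_\lambda$. If $\xi_u$ is uniform, the run is independent of $s_\lambda[1]$, and the stated event has probability at most $1/2$. Lemma 7 completes the proof. ∎

### B.3 Averaging over the leaves

Let $C_\lambda$ be the total cost, with respect to $\lambda$, of the *real* run. If the modified run has no hit and $C_\lambda\le\delta$, then the two runs coincide. By Lemma 8, the real run classifies a random answer wire of $\lambda$ correctly with probability at most

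$$\tfrac12+\delta+\Pr[C_\lambda>\delta]+\mathrm{negl}.$$

A chain of height $j$ is main for $2^j$ leaves, and is a side chain for at most $2^j$ leaves. Each query therefore contributes at most $2$ to $\sum_\lambda C_\lambda$. Hence at most $2q/\delta$ leaves have $C_\lambda>\delta$. Provided that $2q<n$, take $\delta=\sqrt{2q/n}$. The expected fraction of correctly classified answer wires is then at most

$$\tfrac12+\delta+\frac{2q}{\delta n}+\mathrm{negl}\;\le\;\tfrac12+3\sqrt{q/n}+\mathrm{negl}.\tag{2}$$

It remains to choose the parameters. Each tree has $2^{h-j}$ chains of height $j$, and their blocks have at most $(j+1)2^j$ cells. Apart from answers, a cell has $O(\kappa^c)$ wires, where $c$ depends only on $F$. The number of wires other than answers is therefore

$$O\big(\kappa^c\,n\min(n/g,\,r)\log^2N\big).\tag{3}$$

Decreasing $\gamma$ strengthens the theorem, so assume $\gamma<1-\mu$. Put

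$$
q^*=\max\{N^{(1+\mu)/2},N^{1-\rho}\},\quad
\alpha=\min\Big\{\frac\mu2,\frac{\gamma}{4(c+1)}\Big\},\quad
\kappa=\lceil N^\alpha\rceil,\quad
g=\Big\lfloor\frac{N^\mu}{3\kappa}\Big\rfloor.
$$

Then $m=\Theta(N^\mu)$. Let $h$ be the largest integer with $n=g2^h\le q^*N^{-\gamma/2}$. It is nonnegative because $\gamma<1-\mu$.

If $q^*=N^{1-\rho}$, then $nr\le N^{1-\gamma/2}$. Otherwise $n^2/g=O(\kappa N^{1-\gamma})$. In both cases, (3) is $o(N)$. Choose $A$ as large as the domain allows. Since $n=o(N)$, the answer wires make up $(1-o(1))N$ tuples. Each wire contributes $O(1)$ facts, so $|I|=O(N)$.

Finally, $q\le q^*N^{-\gamma}$ gives $q/n\le2N^{-\gamma/2}$. By (2), the expected error is at least $(1/2-o(1))N$. ∎

## C Proof of Theorem 4

Let $\varphi$ be a 3-CNF formula with $n$ variables and $k$ clauses. Represent variable $i$ as the parity of $\ell$ bits $\sigma_{i,1},\dots,\sigma_{i,\ell}$, called its *shares*.

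**The instance.** The domain is the vertex set of a directed graph, whose edges are either plain or carry a label $(i,a,\beta)$. One candidate rule derives $P(s)$ for a start vertex $s$. For each edge type $e$, including the plain type, there is a candidate $P(x)\leftarrow\mathsf{edge}_e(y,x),P(y)$. The graph has the following parts.

1. For each share, a vertex $c_{i,a}$. There is an edge $s\to c_{i,a}$ labelled $(i,a,0)$, and an edge $c_{i,a}\to\mathit{bad}$ labelled $(i,a,1)$.
2. A branching program from $s$ to a vertex $\mathit{good}$, in which an edge labelled $(i,a,\beta)$ tests $\sigma_{i,a}=\beta$. It accepts exactly when the parities satisfy $\varphi$. Checking the clauses in turn takes $O(k\ell)$ vertices.
3. Plain edges from $\mathit{good}$ to every vertex of the branching program.
4. Plain edges from $\mathit{good}$ to $50N_0$ new vertices, and from $\mathit{bad}$ to $50N_0$ others. Here $N_0$ counts the vertices in parts 1 and 2.

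Then $N=101N_0=O((n+k)\ell)$. A polynomially large $\ell$ ensures $\eta\ell\ge\ln(100n)$.

Call $S\subseteq R$ *accepting* if it derives $P(\mathit{good})$ but not $P(\mathit{bad})$. An accepting program derives $P(s)$, so by part 1 it selects at most one value for each share. A shortest path to $\mathit{good}$ along its edges stays in the branching program. So if an accepting program exists, then $\varphi$ is satisfiable.

**The labels.** Suppose that $\varphi$ is satisfiable. Choose uniformly random shares of a satisfying assignment. Let the target consist of the start rule, the plain rule, and the rules $(i,a,\sigma_{i,a})$.

All vertices of the branching program and all successors of $\mathit{good}$ are positive. The vertex $\mathit{bad}$ and its successors are negative. The vertex $c_{i,a}$ is positive exactly when $\sigma_{i,a}=0$.

Any program with error below $0.49N<50N_0$ must derive some new successor of $\mathit{good}$. It therefore derives $\mathit{good}$ and contains the plain rule. It cannot then derive $\mathit{bad}$, since it would derive all successors of $\mathit{bad}$ as well. Hence it is accepting.

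**The reduction.** Generate labels as above, but from independent uniform bits $\sigma_{i,a}$, and corrupt them at rate $\eta$. Run the synthesizer for its allotted time, and accept if it returns an accepting program. An unsatisfiable formula is never accepted.

Flipping a label with probability $\eta$ is the same as replacing it by a uniform bit with probability $2\eta$. In either model, every variable has a share whose label is erased or replaced, except with probability $ne^{-\eta\ell}\le0.01$. Given such a corruption pattern, the remaining shares of a satisfying assignment are independent and uniform. So for satisfiable $\varphi$, the generated input is within statistical distance $0.01$ of a valid one. We accept with probability at least $0.49$, which puts 3-SAT in RP. ∎

## D Proof of Theorem 5

Draw independent samples $Q_1,Q_2,Q_3$, each containing every tuple independently with probability $p$. Add a tuple $\top$, known to be positive, as the antecedent of every clause that has none.

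**Removing frequently violated rules.** The *violation graph* of a rule is the bipartite graph of pairs $(u,t)$ such that one of its clauses derives a negative $t$ from a positive $u$. Discard a rule if $Q_1\cup\{\top\}$ contains both ends of such a pair.

Put $k_0=\lceil p^{-2}\ln(100m)\rceil$ and $K=mk_0$. A rule whose graph has a matching of size $k_0$ survives with probability at most $1/(100m)$. By König's theorem, with probability at least $0.99$ every surviving rule has a minimum vertex cover of size at most $k_0$. Assume this from now on. Target rules survive, and their covers are empty.

Build a directed graph $G$ on $\top$, the tuples, and *ports* $(u,r)$. It has arcs $u\to(u,r)\to t$ for each clause of a surviving rule $r$ that derives $t$ from $u$. Let $Y$ contain the negative tuples in the covers, and the ports $(u,r)$ for which $u$ is positive and in the cover of $r$. Then $|Y|\le K$.

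Let $M$ be the set of vertices reachable from $\top$ in $G-Y$. Derivations of the target avoid $Y$, and every violation meets $Y$. So the tuples in $M$ are exactly the positive ones.

**Farthest cuts.** For a vertex set $X$, let $\partial X$ be the set of vertices outside $X$ that have an arc from $X$. Let $f(A)$ be the minimum of $|\partial X|$ over the sets $X\supseteq A$ that contain no negative tuple of $Q_3$. Since $\partial M\subseteq Y$, we have $f(A)\le K$ for all $A\subseteq M$.

The function $|\partial X|=|X\cup\partial X|-|X|$ is submodular. Hence, when $f(A)$ is finite, there is a unique largest minimizer $X(A)$, and it can be computed in polynomial time. We need two facts.

- If $z\notin X(A)$, then $f(A\cup\{z\})>f(A)$, by maximality.
- If $A\subseteq A'$ and $f(A')$ is finite, then $X(A)\subseteq X(A')$. Indeed, $X(A)\cap X(A')$ is feasible for $A$, so submodularity makes $X(A)\cup X(A')$ a minimizer for $A'$.

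Let $A$ consist of $\top$ and the positive tuples of $Q_2$. Fix $Q_1$ and $Q_3$, and reveal $Q_2$ one positive tuple at a time. Write $A'$ for the part of $A$ revealed so far. Each tuple that lies outside $X(A')$ at its turn increases $f(A')$ with probability $p$. There are at most $K$ increases. So in expectation at most $K/p$ positive tuples lie outside $X(A)$, and with probability at least $0.99$ at most $100K/p$ do.

A port in $M\setminus X(A)$ either belongs to one of these tuples or lies in $\partial X(A)$. Hence the set $E=\{\top\}\cup(M\setminus X(A))$ has size $O(mK/p)$.

**The predictor.** For each vertex $z$ with $f(A\cup\{z\})\le K$, let $H_z$ be the set of tuples of $T$ reachable from $z$ in $G-\partial X(A\cup\{z\})$. It lies inside $X(A\cup\{z\})$, so it contains no negative tuple of $Q_3$.

Every positive tuple $t$ belongs to some $H_z$ with $z\in E$. To see this, take a path from $\top$ to $t$ within $M$, and let $z$ be its last vertex in $E$. Then $f(A\cup\{z\})\le K$, and the rest of the path lies in $X(A)\subseteq X(A\cup\{z\})$.

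Greedy set cover therefore finds $s=O((mK/p)\log N)$ sets $H_z$ that cover the positive tuples of $Q_3$. The learner returns their union $H$, which agrees with all labels of $Q_3$.

Given $G$, each $H_z$ is specified by at most $K+1$ vertices. So $H$ belongs to a family of $\exp(O(sK\log(mN)))$ sets that depends only on $Q_1$. A fixed set with error above $\varepsilon N$ agrees with $Q_3$ with probability at most $e^{-p\varepsilon N}$. A union bound excludes all such sets with probability at least $0.99$, provided that

$$p\varepsilon N\ge C\,sK\log(mN)=\tilde O(m^3/p^5)$$

for a suitable constant $C$. This holds for some $p=\tilde O(m^{1/2}(\varepsilon N)^{-1/6})$. If that value exceeds $1$, the learner uses all the labels instead. Otherwise it uses $O(pN)$ labels with probability at least $0.99$. The total failure probability is below $0.1$. ∎
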